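# Global optimality of a Pontryagin extremal is coNP-hard to decide for the 2D nonlocal Cahn–Hilliard–Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic tracking, with an unconstrained distributed force, for the nonlocal Cahn–Hilliard–Navier–Stokes system with regular potential in a bounded planar domain. All physical data are fixed, and only the targets vary. We show that large oscillating targets make the quadratic cost reproduce a prescribed nonconvex integral functional of the velocity, with a smooth periodic integrand vanishing to second order at zero. As a result, the problem can have $2^n$ local minimizers for a target of size polynomial in $n$. For rational viscosity, it is NP-hard to approximate the optimal value within an additive error 1. It is also coNP-hard to decide whether a Pontryagin extremal, specified by its control, is optimal, even if it is known to be a local minimizer with quadratic growth. The results include the 2D Navier–Stokes equations.

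## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain filled with two incompressible fluids, with mean velocity $u$ and relative concentration $\varphi$. For constant viscosity $\nu>0$ and unit mobility, the controlled nonlocal Cahn–Hilliard–Navier–Stokes system in $\Omega\times(0,T)$ is
$$
\begin{cases}
\varphi_t+u\cdot\nabla\varphi=\Delta\mu,\qquad \mu=a\varphi-J*\varphi+F'(\varphi),\\
u_t-\nu\Delta u+u\cdot\nabla u+\nabla\pi=\mu\nabla\varphi+h+U,\qquad \operatorname{div}u=0,\\
u=0,\ \ \partial_{\mathbf n}\mu=0\ \text{ on }\partial\Omega,\qquad u(0)=u_0,\ \ \varphi(0)=\varphi_0 .
\end{cases}\tag{1.1}
$$
Here $J*$ is convolution over $\Omega$, $a=J*1$, $F$ is the potential and $h$ is a given force. The control $U$ is chosen to minimize
$$
\mathcal J(U)=\frac12\int_0^T\big(\|u-u_d\|^2+\|\varphi-\varphi_d\|^2+\|U\|^2\big)\,dt. \tag{1.2}
$$

First order conditions for such problems were obtained in [14, 13]. Biswas, Dharmatti and Mohan [3] proved the Pontryagin principle for (1.2) and asked what must be added to it to characterize an optimal control. Like Wang and He [23] for the Navier–Stokes equations, they gave necessary and sufficient conditions of second order. These are inequalities that must hold for the difference between the candidate and every other admissible trajectory. The natural next question is whether they can be replaced by a condition that can be checked.

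Several partial answers are known. Coercivity of the second variation gives local optimality for Navier–Stokes control [22]. A smallness condition on the adjoint state gives global optimality for semilinear elliptic problems [1], and a related dual certificate for the Euler equations is exact for short times [5]. On the other hand, tracking problems can have more than one global minimizer [19, 7].

Many finite dimensional problems of optimization and control are NP-hard [17, 4], but there the instance is written into the constraints, the dynamics or a nonconvex objective. The undecidability results for three dimensional flows [6, 18] concern the long time behaviour of specially designed solutions. None of this settles the question for (1.2), where the equation is fixed and well posed, the horizon is finite, the integrand is convex and the control is unconstrained.

In this paper we show that the answer is negative, unless NP = coNP. Fix any $\Omega,T,\nu,J,F,h,u_0,\varphi_0$ satisfying Assumption 2.1, with $\nu$ rational in statements 2 and 3.

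1. An oscillating target makes (1.2) reproduce a functional $\int W(x,v(x))\,dx$ of a rescaled velocity $v$. Here $W$ is any smooth function that is compactly supported in $x$, periodic in $v$, and $O(|v|^2)$. The lower estimate holds on the whole control space (Theorem 3.3).
2. It is coNP-hard to decide whether a Pontryagin extremal with local quadratic growth is optimal. The input is the control, and the targets are those that the adjoint system assigns to it (Theorem 4.3(a)).
3. With $\varphi_d$ also fixed, and an explicit piecewise polynomial $u_d$, it is NP-hard to approximate $\min\mathcal J$ within 1 (Theorem 4.3(b)).
4. A velocity target of size $Cn^C$ can produce $2^n$ local minimizers (Theorem 4.3(c)).

These are worst case statements about large targets. The hardness comes from the convective term, and we show that the capillary coupling cannot remove it. If $\varphi_0$ is constant, the results concern velocity tracking for the Navier–Stokes equations with no-slip boundary condition.

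The target consists of two brief pulses of short waves. The large scale flow shifts the phase of a wave between the pulses, so the price of following both depends on the local velocity through an interference term. This is the principle of Ramsey's separated oscillating fields [20]. By superposing waves we synthesize $W$ from its Fourier series. We then choose $W$ so that the good controls create packings of disjoint circular vortices. Finding the best packing is the independent set problem for unit disc graphs [8].

The paper is organized as follows. Section 2 contains the setting and two stability estimates. Section 3 introduces the adjoint system and proves the normal form of the cost. Section 4 applies it to optimality conditions.

## 2. Mathematical Formulation

### 2.1. Functional Setting

Let $\mathbb G_{\rm div}$ and $\mathbb V_{\rm div}$ be the closures of the smooth, compactly supported, solenoidal fields in $L^2$ and $H^1$. Let $\mathbb P$ be the orthogonal projection onto $\mathbb G_{\rm div}$. The control space is $\mathscr U=L^2(0,T;\mathbb G_{\rm div})$.

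We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2_x$, $\|\cdot\|_{p,q}$ for the norm of $L^p_tL^q_x$, and $\langle\cdot,\cdot\rangle$ for the product of $L^2_{t,x}$. The disc of radius $M$ about the origin is $B_M$. With $\nabla^\perp=(-\partial_2,\partial_1)$, a solenoidal $z$ and a compactly supported $\psi$ satisfy
$$
(z\cdot\nabla z,\nabla^\perp\psi)=\int(\operatorname{curl}z)\,z\cdot\nabla\psi\,dx .\tag{2.1}
$$
Up to a gradient, the capillary force $\mu\nabla\varphi$ equals the quadratic expression
$$
K(\varphi)=\varphi\,\nabla J*\varphi-\tfrac12\varphi^2\nabla a .
$$

### 2.2. Existence and Uniqueness

**Assumption 2.1.**

1. $J\in W^{1,1}(\mathbb R^2)$ is even and $a\ge0$.
2. $F\in C^3(\mathbb R)$. For some positive $c_0,\dots,c_4,q$ and some $r\in(1,2]$,
$$F''(s)+a(x)\ge\max\{c_0,\ c_1|s|^{2q}-c_2\},\qquad |F'(s)|^r\le c_3|F(s)|+c_4 .$$
3. $u_0\in\mathbb V_{\rm div}$, $\varphi_0\in H^1\cap L^\infty$, $h\in\mathscr U$ and $\varphi_d\in L^2(\Omega\times(0,T))$.

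These objects, together with $\Omega,T,\nu$, are the *fixed data*. Constants $C,c>0$ depend only on them.

**Theorem 2.2** ([9], [10, Theorem 2], [12, Theorem 2]). *For every $U\in\mathscr U$, system (1.1) has a unique weak solution, and*
$$u\in L^2(0,T;H^2\cap\mathbb V_{\rm div})\cap H^1(0,T;\mathbb G_{\rm div}),\qquad \varphi\in L^\infty(0,T;H^1\cap L^\infty)\cap H^1(0,T;L^2).$$

We use two further standard facts. First, the equation for $\varphi$ has a weak solution for every prescribed velocity in this class [11]. Second, let $U_n\rightharpoonup U$ in $\mathscr U$. By the energy estimate, the Aubin–Lions lemma and uniqueness, the states converge in $L^2_{t,x}$, and $u_n(t)\rightharpoonup u(t)$ for every $t$ (compare [3]). In particular, $\mathcal J$ is weakly lower semicontinuous.

### 2.3. Stability Estimates

**Lemma 2.3** (Phase estimates). *For every $U\in\mathscr U$,*
$$\|\varphi\|_{\infty,\infty}+\|K(\varphi)\|_{\infty,\infty}\le C,\qquad \|u\|_{\infty,2}\le C+\|U\|_{1,2}.\tag{2.2}$$
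*If $(u^*,\varphi^*)$ is the state of a second control, then on every interval $(0,t)$*
$$\|\varphi-\varphi^*\|_{2,2}+\|K(\varphi)-K(\varphi^*)\|_{2,2}\le Ce^{C\|u^*\|_{4,4}^4}\|u-u^*\|_{2,2}.\tag{2.3}$$

*Proof.* We have $\nabla\mu=(a+F''(\varphi))\nabla\varphi+\varphi\nabla a-\nabla J*\varphi$. The last two terms are bounded in $L^p$ by $C\|\varphi\|_{L^p}$. Test with $\varphi^{p-1}$ for $p=2,4,8,\dots$ The transport term vanishes, and
$$\tfrac{d}{dt}\|\varphi\|_{L^p}^p+c\|\nabla\varphi^{p/2}\|^2\le Cp^2\|\varphi\|_{L^p}^p .$$
The Alikakos iteration [2] bounds $\varphi$ independently of $u$. The kinetic energy inequality then completes (2.2).

Put $\phi=\varphi-\varphi^*$ and $z=u-u^*$. Let $-\Delta\Phi=\phi$ with the Neumann condition. Testing the equation for $\phi$ with $\Phi$ gives
$$
\tfrac12\tfrac d{dt}\|\nabla\Phi\|^2+c_0\|\phi\|^2\le(\nabla J*\phi+\phi u^*+\varphi z,\nabla\Phi).
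$$
Since $\|\nabla\Phi\|_{L^4}^2\le C\|\nabla\Phi\|\|\phi\|$, the right side is at most
$$\tfrac{c_0}2\|\phi\|^2+C(1+\|u^*\|_{L^4}^4)\|\nabla\Phi\|^2+C\|z\|^2 .$$
Gronwall's lemma and (2.2) give (2.3). ∎

**Lemma 2.4** (Interior enstrophy). *Let $u_1,u_2$ be strong no-slip solutions of the Navier–Stokes equations with unit viscosity in a bounded planar domain, on $(0,t_*)$ with $t_*\le2$. Let their forces differ by $f$, and suppose $\|u_1\|_{4,4}\le C_1$. Put $z=u_2-u_1$ and $\zeta=\operatorname{curl}z$. Let $0\le\chi\le1$ be a smooth compactly supported cutoff with $|\nabla\chi|\le C_1\varepsilon$, where $\varepsilon\le1$. Let $\Gamma$ be the norm of $\chi\operatorname{curl}u_1$ in $L^2_tL^\infty_x+L^4_{t,x}$. Then*
$$Z:=\|z\|_{\infty,2}+\|\nabla z\|_{2,2}+\|z\|_{4,4}\le C\big(\|z(0)\|+\|f\|_{1,2}\big),$$
$$\|\chi\zeta\|_{\infty,2}+\|\chi\zeta\|_{4,4}\le C\big(\|\zeta(0)\|+\|f\|_{2,2}+(1+\Gamma+\varepsilon Z)Z\big),$$
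*where $C$ depends only on $C_1$.*

*Proof.* The first bound is the usual energy estimate. It uses only Ladyzhenskaya's inequality, whose constant does not depend on the domain.

With $\omega_1=\operatorname{curl}u_1$, we have $\zeta_t-\Delta\zeta+\operatorname{div}(u_2\zeta+\omega_1z)=\operatorname{curl}f$. Hence
$$\tfrac12\tfrac d{dt}\|\chi\zeta\|^2+\|\nabla(\chi\zeta)\|^2=\|\zeta\nabla\chi\|^2+(\chi\zeta^2u_2,\nabla\chi)+(\omega_1z,\nabla(\chi^2\zeta))-(f,\nabla^\perp(\chi^2\zeta)).$$
Let $H=\|\chi\zeta\|_{\infty,2}+\|\nabla(\chi\zeta)\|_{2,2}$, so that $\|\chi\zeta\|_{4,4}\le CH$. The time integral of the right side is at most
$$C\big[Z^2+\varepsilon(1+Z)ZH+(\Gamma Z+\|f\|_{2,2})(H+Z)\big].$$
Young's inequality finishes the proof. ∎

## 3. Optimal Control Problem

### 3.1. The Adjoint System

A control $U$ is a *Pontryagin extremal* if $U=-p$, where
$$
\begin{cases}
-p_t+\mathbb P\big[-\nu\Delta p-u\cdot\nabla p+(\nabla u)^{\top}p+\eta\nabla\varphi\big]=u-u_d,\\
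-\eta_t-u\cdot\nabla\eta-(a+F''(\varphi))\Delta\eta+J*\Delta\eta-K'(\varphi)^*p=\varphi-\varphi_d,\\
\operatorname{div}p=0,\qquad p=0,\ \partial_{\mathbf n}\eta=0\text{ on }\partial\Omega,\qquad p(T)=0,\ \eta(T)=0 .
\end{cases}\tag{3.1}
$$
For unconstrained controls this is equivalent to the Pontryagin minimum principle [3].

**Definition 3.1** (Test controls). A *test control* is a field $U^*=\nabla^\perp\Psi$ with $\Psi\in C_c^5(\Omega\times(0,T))$. Let $(u^*,\varphi^*)$ be its state. We attach to it two costs of the form (1.2).

- The cost $\mathcal J^\circ$ has the fixed phase target $\varphi_d$ and the explicit velocity target $u_d^\circ=-U^*_t-\nu\Delta U^*$.
- The cost $\mathcal J^*$ has the square integrable targets
$$u_d^*=u^*+u_d^\circ+\mathbb P\big[(\nabla u^*)^\top U^*-u^*\cdot\nabla U^*\big],\qquad \varphi_d^*=\varphi^*-K'(\varphi^*)^*U^* .$$

The pair $(p,\eta)=(-U^*,0)$ solves (3.1) with the targets $u_d^*,\varphi_d^*$. Thus $U^*$ is an exact Pontryagin extremal of $\mathcal J^*$.

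**Lemma 3.2.** *For $U\in\mathscr U$, put $z=u-u^*$ and $\phi=\varphi-\varphi^*$. Then*
$$
\mathcal J^*(U)-\mathcal J^*(U^*)=\tfrac12\big(\|U-U^*\|_{2,2}^2+\|z\|_{2,2}^2+\|\phi\|_{2,2}^2\big)+\langle U^*,z\cdot\nabla z-K(\phi)\rangle .\tag{3.2}
$$
*The difference $\mathcal J^\circ(U)-\mathcal J^\circ(U^*)$ equals the same expression plus*
$$
\mathcal L=\langle u^*,z\rangle+\langle\varphi^*-\varphi_d,\phi\rangle-\langle U^*,K'(\varphi^*)\phi\rangle+\langle U^*,u^*\cdot\nabla z+z\cdot\nabla u^*\rangle .\tag{3.3}
$$

*Proof.* Expand the squares. In $\langle U^*,U-U^*\rangle$, insert the difference of the two momentum equations, using $K(\varphi)-K(\varphi^*)=K'(\varphi^*)\phi+K(\phi)$. Then integrate by parts. ∎

Nonnegativity of (3.2) for all $U$ is a second order necessary and sufficient condition of the kind given in [3]. We now show what this expression can contain.

### 3.2. A Normal Form for the Cost

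**Theorem 3.3** (Normal form). *There is $C_*$, depending only on the fixed data, with the following property. Let $M\ge C_*$ be an integer. Let $W(x,v)$ be a smooth real function on $\mathbb R^2\times\mathbb R^2$, $2\pi$-periodic in $v_1$ and $v_2$ and zero for $x\notin B_M$, such that*
$$\|W\|_{C^7}\le M,\qquad W(x,0)=0,\qquad\nabla_vW(x,0)=0 .$$
*Then there are a test control $U^*=\nabla^\perp\Psi$ with $\|\Psi\|_{C^5}\le M^{C_*}$, numbers $t_0\in(0,T)$ and $\Lambda\in[1,M^{C_*}]$, and maps*
$$\mathbf v:L^2(0,t_0;\mathbb G_{\rm div})\to H^1(B_M;\mathbb R^2),\qquad\mathbf q:L^2(0,t_0;\mathbb G_{\rm div})\to L^2(t_0,T;\mathbb G_{\rm div})$$
*for which (i)–(v) hold. Write each control as $U=U^*+\Lambda(V_1+V_2)$, with $V_1$ supported before $t_0$ and $V_2$ after $t_0$. Put*
$$d^2=\|V_1\|_{2,2}^2+\|V_2-\mathbf q(V_1)\|_{2,2}^2,\qquad\mathcal W=\int W\big(x,\mathbf v(V_1)(x)\big)\,dx,$$
*and let $\mathcal I^*=\Lambda^{-2}(\mathcal J^*(U)-\mathcal J^*(U^*))$ and $\mathcal I^\circ=\Lambda^{-2}(\mathcal J^\circ(U)-\mathcal J^\circ(U^*))$.*

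*(i) For every $U\in\mathscr U$,*
$$\mathcal I^*\ge\big(\tfrac12-\tfrac1M\big)d^2+\mathcal W,\qquad\mathcal I^\circ\ge\big(\tfrac12-\tfrac1M\big)d^2+\mathcal W-\tfrac1M .$$

*(ii) If $V_2=\mathbf q(V_1)$, then $\mathcal I^*$ and $\mathcal I^\circ$ are at most $\big(\frac12+\frac1M\big)d^2+\mathcal W+\frac1M$.*

*(iii) The map $\mathbf v$ takes weakly convergent sequences to $L^2$ convergent ones, and $\|\mathbf q(V_1)\|_{2,2}\le M^{C_*}\|V_1\|_{2,2}$. If $\|V_1\|_{2,2}\le M$, then $\|\mathbf v(V_1)\|_{H^1}\le C_*\|V_1\|_{2,2}$.*

*(iv) Let $b$ be a smooth solution of the Euler equations on $\mathbb R^2\times(-\infty,0]$, supported in $B_M$, with $\sup_t\|b(t)\|_{H^2}\le L$ and $1\le L\le M$. Then some $V_1$ satisfies $\|V_1\|_{2,2}\le C_*L$ and $\|\mathbf v(V_1)-b(0)\|_{L^2(B_M)}\le M^{-4}$.*

*(v) We have $\big|\mathcal J^\circ(U^*)-\frac12\|u_d^\circ\|_{2,2}^2+\frac12\|U^*\|_{2,2}^2\big|\le\Lambda^2$.*

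*Suppose also that $\nu$ is rational and that $W$ can be evaluated with error $\delta$ in time polynomial in $M$ and $1/\delta$. Then $\Lambda^2$ is rational, $\Psi$ can be taken to be a spline with rational knots and coefficients, and both are computable in time polynomial in $M$.*

*Proof.* Put $N=M^{10}$. We write $f\lesssim g$, or $f=O(g)$, if $|f|\le CN^Cg$. The constants do not depend on the parameters $\ell,k,\varepsilon$ of Step 2.

**Step 1. Two pulses.** Write $W=\sum W_j(x)e^{ij\cdot v}$, so that $|W_j|\le CM|j|^{-7}$ for $j\neq0$. All further sums run over $j\in\mathbb Z^2$ with $0<|j|\le N$. We abbreviate
$$\xi=j/N,\qquad\kappa=|\xi|^2,\qquad s=\xi\cdot v .$$
Fix $0\le r\in C_c^\infty(0,1)$ with integral 1. Let $\chi_M$ be a standard cutoff, equal to 1 on $B_M$ and supported in $B_{M+1/2}$. Define
$$g_j(x,\tau)=|j|^{-3}\chi_M(x)\,r(\tau-N^3)-2|j|^3W_j(x)\,r(\tau-N^3-N),$$
$$A_j(x,\tau,v)=\int_\tau^\infty e^{-(\kappa-is)(\tau'-\tau)}g_j(x,\tau')\,d\tau',\qquad G(x,v)=\frac12\sum\kappa\int_{\mathbb R}|A_j|^2d\tau .$$
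Since $A_{-j}=\overline{A_j}$, the sums below are real. Fubini's theorem gives
$$G=\tfrac14\sum\big(|j|^{-6}\chi_M^2+4|j|^6|W_j|^2\big)I_j(0)-\sum W_jI_j(N),$$
where
$$I_j(n)=\iint r(\tau)r(\tau')\,e^{is(n+\tau-\tau')-\kappa|n+\tau-\tau'|}\,d\tau\,d\tau' .$$
For $l=1,2$ we have $|\nabla_v^lI_j(0)|\le|j|/N$ and $|\nabla_v^l(I_j(N)-e^{ij\cdot v})|\le C|j|^4(1+|v|)/N$. Therefore
$$|\nabla_v^l(G+W)|\le CM^2N^{-1}(1+|v|)\quad(l=1,2),\qquad|\nabla_vG|\le CM^2 .$$
Use Taylor's formula for $|v|\le\sqrt N$, and the gradient bounds on $G$ and $W$ for $|v|\ge\sqrt N$. For all $v$ we obtain
$$|G(x,0)+\nabla_vG(x,0)\cdot v-G(x,v)-W(x,v)|\le CM^2N^{-1/2}|v|^2.\tag{3.4}$$

Let $\theta(\tau)$ be smooth, equal to 0 for $\tau\le\frac12$ and to 1 for $\tau\ge1$. Set
$$E_j=\theta A_j|_{v=0},\qquad D_j=\theta\,(A_j-A_j|_{v=0}),\qquad e_j=\theta'\,(A_j-A_j|_{v=0}).$$
Let $Y_j$ solve $\partial_\tau Y_j+\kappa Y_j=E_j$, with $Y_j=0$ for $\tau\le0$. Then
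$$\partial_\tau D_j-\kappa D_j+isD_j=-isE_j+e_j.\tag{3.5}$$
The functions $E_j,D_j$ are supported in $0<\tau<2N^3$. Their derivatives in $(x,v)$ up to order three, and those of $Y_j$, are $O(1)$, and $D_j=0$ at $v=0$. Because $\kappa\ge N^{-2}$, the function $A_j$ and its first two $v$-derivatives are $O(e^{-N})$ in $L^1\cap L^\infty$ on $\tau\le1$. In particular, $e_j\lesssim e^{-N}|v|$.

Define $\widetilde W$ and a vector field $\lambda$ by
$$\widetilde W(x,v)=-\sum\kappa\int\big(\tfrac12|D_j|^2+is\overline{Y_j}D_j\big)d\tau,\qquad\lambda(x)\cdot v=\sum\kappa\int is\overline{Y_j}E_j\,d\tau .$$
By (3.5), $\int\overline{E_j}D_j\,d\tau=\int\overline{Y_j}(isD_j+isE_j-e_j)\,d\tau$. Hence
$$\widetilde W=-\tfrac12\sum\kappa\int\big(|E_j+D_j|^2-|E_j|^2\big)d\tau+\lambda\cdot v-\sum\kappa\int\overline{Y_j}e_j\,d\tau .$$
This equals $G(x,0)-G(x,v)+\lambda\cdot v$, up to an error that is $O(e^{-N})$ in $C^2_v$. By its definition, $\widetilde W$ vanishes to second order at $v=0$. So $\lambda=\nabla_vG(x,0)+O(e^{-N})$, and (3.4) gives
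$$|\widetilde W-W|\le CM^{-3}|v|^2,\qquad|\lambda|\le CM^{-8}.\tag{3.6}$$

**Step 2. Scaling and the test control.** Let
$$\ell=N^{-n_0},\qquad k=\ell^{-10},\qquad\varepsilon=k^{-3},\qquad t_0=\varepsilon^2/\nu,\qquad\Lambda^2=\nu^3k^2\varepsilon^{-2}.$$
The large integer $n_0$ will depend only on the fixed data. Fix a rational point $x_0\in\Omega$. Rescale velocities and forces by
$$u\mapsto\frac\varepsilon\nu\,u(x_0+\varepsilon x,t_0t),\qquad U\mapsto\frac{\varepsilon^3}{\nu^2}\,U(x_0+\varepsilon x,t_0t).$$
Through Step 6, we use the rescaled quantities and keep their names. Only $V=V_1+V_2$ and $\mathbf q$ remain in the original variables.

The viscosity is now 1. The norms $\|u\|_{\infty,2}$ and $\|u\|_{4,4}$ change by constant factors. The $L^2_{t,x}$ product of two forces is multiplied by $k^2\Lambda^{-2}$. On the time interval $(0,2)$,
$$\|u_0\|\le C,\qquad\|\nabla u_0\|+\|h\|_{2,2}+\|K(\varphi)\|_{2,2}\le C\varepsilon .$$
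Let $\chi$ be the rescaling of a fixed cutoff that is supported in $\Omega$ and equals 1 near $x_0$. Then $\chi=1$ on $B_{c/\varepsilon}$ and $|\nabla\chi|\le C\varepsilon$.

Put $\tau=k^2(t-1)$, $t_1=1+2N^3k^{-2}$, $I=(1,t_1)$ and $B=B_{M+1}$. Thus $|I|\lesssim k^{-2}$. Let $\psi^*\in C^5_c(B\times I)$ be any function such that
$$\Big\|\psi^*-k\sum E_j(x,\tau)e^{ik\xi\cdot x}\Big\|_{C^5}\le1,\tag{3.7}$$
and put $U^*=\nabla^\perp\psi^*$. Then
$$\nabla\psi^*\lesssim k^2,\qquad|\psi_t^*|+|\Delta\psi^*|\lesssim k^3,\qquad\|U^*\|_{2,2}\lesssim k .$$

The $C^6$ norm of the sum in (3.7) is polynomial in $M$. So (3.7) is satisfied by a tensor product B-spline series of degree six, whose coefficients are rounded values of that sum on a polynomially fine grid. These values are needed only to inverse polynomial accuracy, and quadrature provides them. This proves the final assertion of the theorem.

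**Step 3. Estimates for the states.** All time norms are now taken over $(0,t_1)$. Let
$$w=k^{-1}\nabla^\perp\sum Y_j(x,\tau)e^{ik\xi\cdot x}.$$
It vanishes outside $B\times I$, and there
$$w\lesssim1,\qquad\omega_w:=\operatorname{curl}w=-k\sum\kappa Y_je^{ik\xi\cdot x}+O(1),\qquad w_t-\Delta w+w\cdot\nabla w-U^*\lesssim k .$$
The last residual is $O(1)$ in $L^2_{t,x}$ and $O(k^{-1})$ in $L^1_tL^2_x$. Also $\|\omega_w\|_{2,\infty}\lesssim1$, and $\|w\|_{4,4}\le1$ for large $n_0$. Apply Lemma 2.4 to $w$ and $u^*$. With $\omega^*=\operatorname{curl}u^*$, it gives
$$\|u^*\|_{4,4}\le C,\qquad\|u^*\|_{\infty,2}+\|\chi(\omega^*-\omega_w)\|_{\infty,2}+\|\chi(\omega^*-\omega_w)\|_{4,4}\lesssim1 .\tag{3.8}$$
On $(0,1)$ we have $w=U^*=0$. There these norms, and $\|\nabla u^*\|_{2,2}$, are bounded by $C$.

Now let $U$ be arbitrary. Put $z=u-u^*$, $\zeta=\operatorname{curl}z$, and
$$X=\|U-U^*\|_{2,2}\le k\|V\|_{2,2},\qquad X_1=k\|V_1\|_{2,2}\le X .$$
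Let $f$ be the difference of the total forces. By (2.3), $\|f-(U-U^*)\|_{2,2}\le C\varepsilon^2\|z\|_{2,2}$. Apply Lemma 2.4 to $u^*$ and $u$, on $(0,t_1)$ and on $(0,1)$, and use $\|\nabla(\chi z)\|\le\|\chi\zeta\|+C\|z\|$. We obtain
$$\|z\|_{\infty,2}+\|\nabla z\|_{2,2}+\|f\|_{2,2}\le CX,\qquad\|z(1)\|\le CX_1,\tag{3.9}$$
$$\sup_t\|z(t)\|_{H^1(B_{M+2})}\lesssim X\ \text{ if }X\le k^3,\qquad\|z(1)\|_{H^1(B_{M+2})}\le CX_1\ \text{ if }X_1\le k^3 .\tag{3.10}$$
For $\psi$ compactly supported in $B\times I$, the equation for $\zeta$ reads
$$\iint\zeta\big(\psi_t+\Delta\psi+(u^*+z)\cdot\nabla\psi\big)+\iint\omega^*z\cdot\nabla\psi=\langle f,\nabla^\perp\psi\rangle .\tag{3.11}$$

**Step 4. The maps $\mathbf v$ and $\mathbf q$.** Extend $z$ by zero, and let $\varrho_\ell$ be a standard mollifier at scale $\ell$. Put
$$\bar z=\varrho_\ell*z(1),\qquad\mathbf v=\bar z/k,\qquad\psi=k\sum D_j(x,\tau,\mathbf v(x))e^{ik\xi\cdot x}.$$
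These depend only on $V_1$. Let $\Lambda\mathbf q(V_1)$ be the control whose rescaling is $\nabla^\perp\psi$.

By (3.9), $\|\bar z\|\le CX_1$ and $\|\bar z\|_{C^2}\le C\ell^{-3}X_1$. The amplitudes $kD_j(x,\tau,\mathbf v(x))$ are $O(\min\{k,|\bar z|\})$, and their gradients are $O(\ell^{-3}X_1)$. Thus
$$\nabla\psi=k^2\sum i\xi D_je^{ik\xi\cdot x}+O(\ell^{-3}X_1),\qquad\nabla\psi\lesssim k\min\{k,|\bar z|\}+\ell^{-3}X_1 .\tag{3.12}$$
It follows that $\|\mathbf q\|_{2,2}=k^{-1}\|\nabla\psi\|_{2,2}\lesssim\|V_1\|_{2,2}$, and hence $\|V\|_{2,2}\lesssim d$. Together with (3.10) and the weak continuity of the state, this proves (iii).

By (2.1), the convective terms of (3.2) and (3.3), divided by $\Lambda^2$, are
$$Q=k^{-2}\iint\zeta\,z\cdot\nabla\psi^*,\qquad Q'=k^{-2}\iint(\zeta u^*+\omega^*z)\cdot\nabla\psi^* .$$
We claim that, for every $U$,
$$\big|Q+\langle V_2,\mathbf q\rangle-\tfrac12\|\mathbf q\|_{2,2}^2-\mathcal W\big|\le CM^{-3}d^2,\qquad|Q'|\le CM^{-3}(1+d^2).\tag{3.13}$$
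We choose $n_0$, and then $C_*$, so that each factor $O(\ell+e^{-N})$ below is at most $M^{-3}$.

**Step 5. Proof of (3.13) for $X\le k/\ell$.** We first show that the large scale flow is nearly frozen on $I$:
$$\|z(t)-\bar z\|_{L^2(B)}\lesssim\ell X\qquad(t\in I).\tag{3.14}$$
By (3.10), it suffices to estimate $\varrho_\ell*(z(t)-z(1))$ at a point $x\in B$. Let $\mathbf e$ be a unit vector. The Leray projection in $\mathbb R^2$ of $\varrho_\ell(x-\cdot)\mathbf e$ is a field $\nabla^\perp\Theta$ of $H^3$ norm at most $C\ell^{-4}$. Moreover $|\nabla^l\Theta(y)|\le C_l|y-x|^{-1-l}$ for $|y-x|\ge2$. Therefore
$$\mathbf e\cdot(\varrho_\ell*z)(x)=(z,\nabla^\perp\Theta)=(z,\nabla^\perp(\chi\Theta))+O(\varepsilon X).$$
Test the equation for $z$ with $\nabla^\perp(\chi\Theta)$. By (3.8) and (3.9), the last product varies on $I$ by
$$O\big(\ell^{-4}(k^{-2}(1+X)X+k^{-1}X)\big)=O(\ell^5X).$$
This proves (3.14).

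In the present range of $X$, the second derivatives of the amplitudes $kD_j$ are $O(\ell^{-7}X)$. So (3.5) and (3.7) give
$$\psi_t+\Delta\psi+\bar z\cdot\nabla\psi=-\bar z\cdot\nabla\psi^*+O\big(k\ell^{-7}X+k^2e^{-N}|\bar z|\big).\tag{3.15}$$
By (3.12), $\|\nabla\psi\|_{\infty,2}\lesssim kX$ and $\|\nabla\psi\|_{\infty,\infty}\lesssim\min\{k^2,k\ell^{-3}X\}$. Using $|I|\lesssim k^{-2}$, (3.8), (3.10) and (3.14), we see that each of the integrals
$$\iint\zeta(z-\bar z)\cdot\nabla(\psi+\psi^*),\quad\iint\zeta u^*\cdot\nabla\psi,\quad\iint(\omega^*-\omega_w)z\cdot\nabla\psi,\quad\iint\omega_w(z-\bar z)\cdot\nabla\psi$$
is $O(\ell X^2)$. So is $\langle f-(U-U^*),\nabla^\perp\psi\rangle$. Inserting (3.15) into (3.11) therefore yields
$$k^2Q=-\langle U-U^*,\nabla^\perp\psi\rangle+\iint\omega_w\,\bar z\cdot\nabla\psi+O\big((\ell+e^{-N})X^2\big).$$

Now insert the expansions of $\omega_w$ and $\nabla\psi$. A nonresonant product of two waves oscillates with frequency at least $k/N$. One integration by parts in $x$ bounds its contribution by $O(k^{-1}\ell^{-6}X^2)$. The resonant products give
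$$\iint\omega_w\,\bar z\cdot\nabla\psi-\tfrac12\|\nabla\psi\|_{2,2}^2=k^2\int\widetilde W(x,\mathbf v)\,dx+O(\ell X^2).$$
Since $\|\mathbf v\|\le C\|V_1\|_{2,2}$, the first bound in (3.13) follows from (3.6).

The same replacements and the same averaging give
$$Q'=-\int_B\lambda\cdot\mathbf v\,dx+O(\ell X/k).$$
The second bound in (3.13) follows, again from (3.6).

**Step 6. Proof of (3.13) for $X>k/\ell$.** By (3.8) and (3.9), $k^2Q'\lesssim kX\le\ell X^2$. Using (3.11) with $\psi^*$ as test function, we find
$$k^2Q\lesssim kX+k^3\int_I\|\zeta\|_{L^2(B)}\,dt .$$
If $X\le k^3$, this is $O(kX)$ by (3.10). If $X>k^3$, it is $O(k^2X)$ by (3.9). In both cases it is $O(\ell X^2)$.

By (3.12), $\|\nabla\psi\|_{2,2}\lesssim k+\ell^7X\lesssim\ell X$. Finally, $k^2\mathcal W\lesssim k^2\le\ell^2X^2$. So every term on the left of (3.13) is $O(\ell X^2/k^2)=O(\ell d^2)$.

**Step 7. Conclusion.** We return to the original variables, in which $\|U^*\|_{\infty,\infty}\lesssim\varepsilon^{-3}k^2$ and $\|U^*\|_{2,2}\lesssim\Lambda$. By (2.3) and (3.9), the $L^2$ norm of $\phi$ on $\Omega\times(0,t_0t_1)$ is at most $C\varepsilon X$. Since $\|K(\phi)\|_{L^1}\le C\|\phi\|^2$,
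$$\Lambda^{-2}\langle U^*,K(\phi)\rangle\lesssim\varepsilon X^2\lesssim k^{-1}d^2 .$$

The control $U^*$ is supported in $t\le2t_0$. So (2.2) gives $\|u^*\|_{\infty,2}\lesssim\varepsilon\Lambda$ and $\|z\|_{\infty,2}\lesssim\Lambda(1+d)$ on $(0,T)$. Hence the first three terms of $\mathcal L$ are $O(\varepsilon\Lambda^2(1+d))$. Since
$$\tfrac12\|V\|_{2,2}^2-\langle V_2,\mathbf q\rangle+\tfrac12\|\mathbf q\|_{2,2}^2=\tfrac12d^2,$$
Lemma 3.2 and (3.13) prove (i).

If $V_2=\mathbf q$, then $U$ is also supported in $t\le2t_0$. Thus $\|z\|_{2,2}^2+\|\phi\|_{2,2}^2\lesssim\varepsilon^2\Lambda^2(1+d^2)$, which proves (ii).

For (iv), use the rescaled variables on $(0,1)$ and put
$$z(x,t)=kt\,b\big(x,k(t^2-1)/2\big).$$
Then $z(0)=0$, $z(1)=kb(0)$, and $z_t+z\cdot\nabla z=kb$ up to a gradient. Solve the phase equation with velocity $u^*+z$. The resulting pair is the state of the control
$$U=\mathbb P\big[kb-\Delta z+u^*\cdot\nabla z+z\cdot\nabla u^*-K(\varphi)+K(\varphi^*)\big].$$
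By Step 3, its norm is at most $CkL$. Also $\mathbf v=\varrho_\ell*b(0)$ is within $\ell L$ of $b(0)$ in $L^2$. This proves (iv).

For (v), test the momentum equation of $u^*$ with $U^*$. The quantity to be estimated becomes
$$\tfrac12\|u^*\|_{2,2}^2+\tfrac12\|\varphi^*-\varphi_d\|_{2,2}^2+\langle U^*,u^*\cdot\nabla u^*-h-K(\varphi^*)\rangle .$$
By (2.1), (2.2) and (3.8), it is $O(\Lambda^2/k)$. ∎

## 4. Second order conditions and global optimality

### 4.1. Vortex Packings

A *disc graph* is a finite set of points $y_1,\dots,y_n\in\frac1{10}\mathbb Z^2$ whose mutual distances lie in $[1.5,1.8]\cup[2.1,\infty)$. Two points are adjacent if their distance is at most $1.8$. A set of vertices is independent exactly when the unit discs about them are disjoint. We write $\alpha$ for the largest size of an independent set.

The next lemma is the reduction of Clark, Colbourn and Johnson [8]. We repeat it to fix the distances.

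**Lemma 4.1.** *Deciding whether $\alpha\ge m$ is NP-hard for disc graphs with coordinates written in unary.*

*Proof.* The independent set problem is NP-hard for planar graphs of degree at most three [15]. Such a graph can be drawn in polynomial time on a square grid of polynomial size, with its edges as internally disjoint grid paths [21].

Scale the grid step to 18, and place points along the paths at spacing $3/2$. On one grid segment of each edge, replace the six middle steps by five steps of length $9/5$. Nonconsecutive points are at distance at least $3/\sqrt2>2.1$, so this is a disc graph. Each edge has received an even number of new vertices. Hence the independence number has increased by exactly half the number of new vertices. ∎

**Theorem 4.2** (Encoding of a graph). *Let a disc graph with $n$ vertices be given, together with an integer $1\le m\le n$. Let $R$ be an integer such that its unit discs fit in an open disc of radius $R/5$. Then there are a test control $U^*=\nabla^\perp\Psi$ and numbers $\Lambda\ge1$, $\mathsf B\ge10$, $\gamma>0$, with $\|\Psi\|_{C^5},\Lambda,\mathsf B,\gamma^{-1}\le CR^C$, such that the following hold.*

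*(a) For all $U$ in a neighbourhood of $U^*$ in $\mathscr U$,*
$$\mathcal J^*(U)\ge\mathcal J^*(U^*)+\gamma\|U-U^*\|_{2,2}^2.\tag{4.1}$$
*If $\alpha<m$, then (4.1) holds for all $U\in\mathscr U$.*

*(b) Let $\mathcal J$ be $\mathcal J^*$ or $\mathcal J^\circ$. There are distinct local minimizers $U_S$ of $\mathcal J$, one for each independent set $S$, with*
$$\Big|\frac{\mathcal J(U_S)-\mathcal J(U^*)}{\Lambda^2\mathsf B}-\big(m-\tfrac12-|S|\big)\Big|\le\frac15.\tag{4.2}$$
*If $\alpha\ge m$, then $\min\mathcal J=\mathcal J(U_S)$ for some $S$ with $|S|=\alpha$.*

*Theorem 3.3(v) holds for $U^*$. If $\nu$ is rational, then $\Psi$ can be taken to be a rational spline, and $\Psi,\Lambda^2,\mathsf B$ are computable in time polynomial in $R$.*

*Proof.* **Step 1. The flows.** Translate the graph so that its unit discs lie in the disc $O_0$ with centre $(2R,0)$ and radius $R/5$. Let $O_0'$ be the concentric disc of radius $R/4$. For $i\ge1$, put
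$$O_i=\{0.5<|x-y_i|<0.95\},\qquad O_i'=\{0.4<|x-y_i|<0.98\}.$$
If $i$ and $j$ are adjacent, then $O_i\cap O_j$ contains a disc of radius $1/20$. Note also that $n\le R^2$.

Let $b_0=R^{-1}\vartheta(|x|/R)x^\perp$, where the cutoff $\vartheta$ equals 1 on $[0,3]$ and vanishes beyond 4. On $O_0'$ we have $\frac74\le|b_0|\le\frac94$.

For $i\geq1$, let $b_i$ be the translate to $y_i$ of a fixed smooth counterclockwise circular vortex. We choose it supported in the unit disc, with $|b_i|\le\frac12$ everywhere and $|b_i|=\frac12$ on $O_i'$. Where two supports overlap, $|x-y_i|^2+|x-y_j|^2\le2<|y_i-y_j|^2$. So $b_i\cdot b_j\le0$, and
$$\tfrac12\le|b_i-b_j|\le1\quad\text{on }O_i'\qquad(i,j\ge1,\ i\ne j).\tag{4.3}$$

For an independent set $S$, put $b_S=b_0+\sum_{i\in S}b_i$. The vortices $b_i$, $i\in S$, have disjoint supports and lie in the rigidly rotating core of $b_0$. Hence rotating $b_S$ about the origin with angular velocity $1/R$ gives an exact Euler solution, as the vorticity equation shows. Its $H^2$ norm is at most $CR$.

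**Step 2. The integrand.** Fix smooth $2\pi$-periodic functions $\beta_0,\beta:\mathbb R^2\to[0,1]$ with the following properties on $[-\pi,\pi]^2$:

- $\beta_0=1$ for $|v|\le1$, and $\beta_0=0$ for $|v|\ge\frac32$;
- $\beta(0)=1$, and $\beta=0$ for $|v|\ge\frac14$.

Put
$$\sigma_0(x,v)=\beta_0(v-b_0(x)),\qquad\sigma_i(x,v)=\beta(v-b_0(x)-b_i(x))\quad(i\ge1).$$
The function $\sigma_0$ detects the background rotation, and $\sigma_i$ detects the $i$-th vortex. They have the following properties, by construction and by (4.3).

1. For $x\in O_i'$, the function $\sigma_i$ vanishes near $v=0$.
2. If $i\ge1$, $x\in O_i$ and $\sigma_i\neq0$, then $\sigma_0=1$ and $|v|\ge1$.
3. If $i,j\ge1$ are adjacent, then $\sigma_i\sigma_j=0$ on $O_i\cap O_j$.
4. On $O_i'$, the value $\sigma_i(x,b_S(x))$ is 1 if $i\in S\cup\{0\}$, and 0 otherwise.

Choose cutoffs $0\le\chi_i\in C_c^\infty(O_i')$ equal to 1 on $O_i$, and probability densities $\rho_i\in C_c^\infty(O_i)$, all with uniformly bounded $C^7$ norms. Define
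$$W=\mathsf A\sum_{i=0}^n\chi_i\,\sigma_i^2(1-\sigma_i)^2+\mathsf B\Big[\big(m-\tfrac12\big)\rho_0\sigma_0-\sum_{i=1}^n\rho_i\sigma_i\Big].$$
We choose $\mathsf B=CR^2$, then $\mathsf A$, then $M$, each sufficiently large and polynomial in $R$. By property 1, Theorem 3.3 applies. It provides $U^*$ and $\Lambda$, as well as the last two assertions of the present theorem. We always have $\mathcal W\ge-n\mathsf B$. By property 4,
$$\int W(x,b_S)\,dx=\mathsf B\big(m-\tfrac12-|S|\big).\tag{4.4}$$

**Step 3. Controls of moderate cost select an independent set.** Write $\sigma_i$ for $\sigma_i(x,\mathbf v(x))$, and suppose that
$$\tfrac14d^2+\mathcal W\le2n\mathsf B.\tag{4.5}$$
Then $d^2\le12n\mathsf B$ and $\|\sigma_i(1-\sigma_i)\|_{L^2(O_i)}^2\le3n\mathsf B/\mathsf A$. By Theorem 3.3(iii), $\|\nabla\sigma_i\|_{L^2(O_i)}^2\le Cn\mathsf B$.

We use the device of Modica and Mortola [16]. The function $\Phi_i=3\sigma_i^2-2\sigma_i^3$ satisfies
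$$|\nabla\Phi_i|=6\sigma_i(1-\sigma_i)|\nabla\sigma_i|,\qquad|\Phi_i-\sigma_i|\le\sigma_i(1-\sigma_i).$$
By Poincaré's inequality, $\sigma_i$ is within $CRn\mathsf B\mathsf A^{-1/2}$ in $L^1(O_i)$ of the mean $\bar\Phi_i\in[0,1]$. Consequently $|O_i|\bar\Phi_i(1-\bar\Phi_i)$ obeys a bound of the same form. So there are $\mathsf s_i\in\{0,1\}$ with
$$\|\sigma_i-\mathsf s_i\|_{L^1(O_i)}\le\delta:=CRn\mathsf B\mathsf A^{-1/2}.$$
Choose $\mathsf A$ so that $\delta\le c\mathsf B^{-2}$, with $c$ small. The pattern $\mathsf s$ is then unique. By properties 2 and 3, $\mathsf s_i\le\mathsf s_0$ for all $i$, and $S=\{i\ge1:\mathsf s_i=1\}$ is independent.

If $\mathsf s_0=1$, it follows that
$$\mathcal W\ge\mathsf B\big(m-\tfrac12-|S|-\tfrac1{10}\big).\tag{4.6}$$

Let $\mathcal E$ be the set where $\sum_{i\ge1}\rho_i\sigma_i\ne0$. Property 2, Theorem 3.3(iii) and the embedding $H^1\subset L^4$ give
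$$\mathcal W\ge-C\mathsf B|\mathcal E|,\qquad|\mathcal E|\le\|\mathbf v\|_{L^4(O_0)}^4\le Cd^4.\tag{4.7}$$
These two bounds need only $d\le M$. If $\mathsf s_0=0$, then also $|\mathcal E|\le\delta$. Hence
$$\mathcal W\ge-C\mathsf B\delta^{1/2}d^2\ge-\tfrac18d^2\qquad\text{if }\mathsf s_0=0.\tag{4.8}$$

**Step 4. Proof of (a).** By Theorem 3.3(i) and (iii), inequality (4.1) holds, with $\gamma^{-1}$ polynomial in $R$, whenever $\mathcal W\ge-\frac18d^2$. For small $d$ this follows from (4.7).

Now let $\alpha<m$. Under (4.5), it follows from (4.6) or (4.8). If (4.5) fails, then
$$\tfrac14d^2+2\mathcal W\ge2n\mathsf B-n\mathsf B>0,$$
which is again the required bound.

**Step 5. Proof of (b).** Let $\mathcal I$ be $\mathcal I^*$ or $\mathcal I^\circ$, and put $\Sigma=\{U:\mathcal I\le n\mathsf B\}$. This set is bounded and weakly sequentially closed, and (4.5) holds on it. By Theorem 3.3(iii), the pattern $\mathsf s$ is eventually constant along weakly convergent sequences in $\Sigma$, and it agrees with the pattern of the limit.

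Let $\Sigma_S$ be the part of $\Sigma$ where $\mathsf s_0=1$ and the selected set is $S$. Apply Theorem 3.3(iv) to the rotating solution $b_S$, and take $V_2=\mathbf q(V_1)$. By Theorem 3.3(ii) and (4.4), this control satisfies
$$\mathcal I\le\mathsf B\big(m-\tfrac12-|S|\big)+CR^2\le\mathsf B\big(m-\tfrac12-|S|+\tfrac15\big),$$
by the choice of $\mathsf B$. By property 4, it lies in $\Sigma_S$.

Thus $\mathcal J$ attains its minimum over $\Sigma_S$ at some $U_S$, and (4.6) completes (4.2). A control close to $U_S$ lies either in $\Sigma_S$ or outside $\Sigma$. Hence $U_S$ is a local minimizer in $\mathscr U$.

Outside the sets $\Sigma_S$ we have $\mathcal I\ge-1/M$, by (4.8). If $\alpha\ge m$, then (4.2) shows that the global minimum is attained at some $U_S$ with $|S|=\alpha$. ∎

### 4.2. Necessary and Sufficient Conditions

An *instance* is a spline $\Psi\in C_c^5(\Omega\times(0,T))$ with rational knots and coefficients. It determines $U^*$, $\mathcal J^*$ and $\mathcal J^\circ$ through Definition 3.1. For rational $\nu$, the target $u_d^\circ$ is itself a rational spline, and it is solenoidal and compactly supported.

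Local validity of (4.1) is the conclusion of the classical second order sufficient condition. Wherever the cost is twice Fréchet differentiable, it is equivalent to stationarity together with coercivity of the second variation.

**Theorem 4.3** (Main theorem). *Fix any data satisfying Assumption 2.1. In (a) and (b), let $\nu$ be rational.*

*(a) It is coNP-hard to decide, given an instance, whether the Pontryagin extremal $U^*$ minimizes $\mathcal J^*$. This remains true under the promise that (4.1) holds near $U^*$ for some $\gamma>0$, and that one of the following occurs:*

- *inequality (4.1) holds on all of $\mathscr U$, so that $U^*$ is the only optimal control;*
- *$\min\mathcal J^*\le\mathcal J^*(U^*)-1$.*

*(b) It is NP-hard to compute $\min\mathcal J^\circ$ within an additive error 1.*

*(c) For every $n$, there is a solenoidal $u_d\in C_c^2(\Omega\times(0,T))$ with $\|u_d\|_{C^2}\le Cn^C$ for which (1.2) has at least $2^n$ local minimizers. At least $2^n-1$ of them are not optimal.*

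*Proof.* (a) Apply Theorem 4.2 to the graphs of Lemma 4.1. The instance is computed in polynomial time. If $\alpha<m$, the first alternative holds. If $\alpha\ge m$, then (4.2) gives
$$\min\mathcal J^*\le\mathcal J^*(U^*)-\tfrac3{10}\Lambda^2\mathsf B,$$
and the second alternative holds.

(b) Take $m=1$. The rational number $j_0=\frac12\|u_d^\circ\|_{2,2}^2-\frac12\|U^*\|_{2,2}^2$ is computable in polynomial time. Let $j_1$ be within 1 of $\min\mathcal J^\circ$. By (4.2) and Theorem 3.3(v),
$$\Big|\frac{j_1-j_0}{\Lambda^2\mathsf B}-\big(\tfrac12-\alpha\big)\Big|\le\frac15+\frac2{\mathsf B}<\frac12 .$$
So $j_1$ determines $\alpha$.

(c) Take $n$ collinear points at spacing 3, with $m=1$ and $u_d=u_d^\circ$. All $2^n$ subsets are independent. By (4.2), $U_S$ is not optimal if $|S|<n$. ∎

A *checkable sufficient condition* is a polynomial time algorithm that receives an instance and a certificate of polynomial length, and accepts only if $U^*$ minimizes $\mathcal J^*$. The certificate may contain multipliers, discretized variations of any order, or any other information.

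**Corollary 4.4.** *Let Assumption 2.1 hold with $\nu$ rational, and suppose NP $\ne$ coNP. Then no checkable sufficient condition is also necessary. Every such condition rejects, for all certificates, some extremal that is the unique optimal control and has global quadratic growth.*

*Proof.* Otherwise, the instances of Theorem 4.2 would have an accepted certificate exactly when $\alpha<m$. By Lemma 4.1, a coNP-hard problem would then lie in NP. ∎
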